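# THE NUMBER OF EFFICIENT VALUES THAT SHARE A MULTIPLIER IN BICRITERIA LINEAR FRACTIONAL CONTINUOUS-TIME PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fractional continuous-time programming problem with two objectives, affine data and bounded pointwise constraint sets. Its optimality conditions contain a weight $\mu>0$, and we ask for the number $\mathcal N(\mu)$ of efficient objective vectors that satisfy them with the same weight. We prove that $\int_0^\infty(\mathcal N(\mu)-1)\,d\mu/\mu$ is finite. For box constraints, the bound depends only on the relative ranges of the two denominators, and we find the best bound when one denominator is constant. For other polyhedral constraints, it also depends on the number of vertices of the pointwise constraint sets. As consequences, we bound the average number of stationary values of a weighted sum of the two ratios, and we show that the graph of a decreasing bi-Lipschitz function is the efficient frontier of such a problem exactly when its derivative has bounded variation. The estimate fails for general convex constraints.

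**Key words:** *continuous-time programming, bicriteria linear fractional programming, Lagrange multipliers, efficient frontier, bounded variation*

**Mathematics Subject Classification:** *90C29, 90C32, 90C46*

## 1 Introduction

Many performance measures in economics and engineering are quotients of quantities accumulated over time, such as output per unit of fuel. When several of them compete, one obtains a multiobjective fractional continuous-time programming problem. For a survey of fractional programming, see [7].

Zalmai [15] studied this problem under convexity assumptions, and Wen and Wu [13] gave a numerical method for linear problems with one ratio. Jović [9] presented Karush–Kuhn–Tucker (KKT) conditions for smooth problems with pointwise constraints. As in Dinkelbach's method [6], these conditions involve the function $\sum_j\hat\lambda_j(f_j-\hat w_jg_j)$, where $f_j$ and $g_j$ are the integrands, $\hat\lambda$ is a vector of weights and $\hat w$ is the objective vector of the solution.

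This suggests tracing the efficient frontier by solving the conditions for each weight. With constant denominators, almost every weight gives exactly one objective vector. In general the unknown $\hat w$ enters the function being maximized, and one weight can give several separated efficient vectors. The purpose of this paper is to determine how many there can be.

The closest earlier results concern finite-dimensional linear fractional problems. Choo and Atkins [4] showed that the bicriteria frontier is the image of finitely many segments. Warburton [12] gave a parametric method that also maximizes a sum of two ratios, and Malivert and Popovici [10] described the frontier as a piecewise linear fractional curve. Yen and Phuong [14] used a parametrization by monotone variational inequalities. The piecewise descriptions bound the number of solutions in terms of the number of pieces. That number grows when the time grid is refined, so they give no bound in continuous time. We know of no earlier estimate that is independent of the number of variables, even for a finite-dimensional box.

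Here we treat two objectives with affine data and bounded pointwise constraint sets. Let $\mathcal N(\mu)$ be the number of objective vectors that satisfy the conditions with $\hat\lambda_2/\hat\lambda_1=\mu$. Let $\kappa_j$ be the quotient of the largest and smallest feasible values of the $j$-th denominator, and let $\omega=\kappa_1+\kappa_2-2$. For box constraints we prove that $\mathcal N\ge1$ and
$$\int_0^\infty(\mathcal N(\mu)-1)\,\frac{d\mu}{\mu}\le 2\log(\kappa_1\kappa_2)+4\omega+2\omega^2 .$$
If one denominator is constant, the last two terms can be omitted, and the resulting bound is attained. For other polyhedral constraints, a similar bound holds with constants that depend on the number of vertices. No continuity in time and no nondegeneracy of the data are assumed.

The proof sweeps a three-dimensional polytope by its coherent monotone paths, in the sense of Billera and Sturmfels [3], and follows a potential along the sweep. The potential was suggested by the concave chains used for levels in line arrangements [1, 5]. It increases only when the path crosses an asymmetric facet, and pointwise polyhedral constraints make the total asymmetry finite.

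Section 2 contains the definitions and basic lemmas. Section 3 proves the estimates that every problem must satisfy and gives examples of their limits. Section 4 constructs problems with a prescribed frontier or multiplier.

## 2 Preliminaries and Statement of Problem

Let $\Delta=[0,T]$. We consider the problem
$$\begin{aligned}&\max\ \left(\frac{\int_\Delta f_1(\tau,v(\tau))\,d\tau}{\int_\Delta g_1(\tau,v(\tau))\,d\tau},\ \frac{\int_\Delta f_2(\tau,v(\tau))\,d\tau}{\int_\Delta g_2(\tau,v(\tau))\,d\tau}\right)\\&\text{s.t. } h_i(\tau,v(\tau))\ge0,\ i=1,\dots,m,\ \text{a.e. in }\Delta,\qquad v\in L_\infty(\Delta;\mathbb R^n).\end{aligned}\tag{P}$$
Write $\Phi$ for the feasible set and $V(\tau)=\{v\in\mathbb R^n:h(\tau,v)\ge0\}$. We use the following assumption, in which $q\ge2$ is an integer.

**(A)**

- The functions $f_j,g_j,h_i$ are affine in $v$ with measurable coefficients, and the coefficients of $f_j,g_j$ are integrable.
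- The sets $V(\tau)$ are nonempty and lie in a fixed ball. Both denominators are positive on $\Phi$.
- For a fixed splitting of the coordinates into blocks, $V(\tau)$ is a product of polytopes with at most $q$ vertices each.

The last item always holds with one block and $q=\binom mn$. For box constraints it holds with $q=2$, whatever the value of $n$.

Let $C\subset\mathbb R^4$ be the set of vectors
$$X=(F_1,G_1,F_2,G_2)=\int_\Delta(f_1,g_1,f_2,g_2)(\tau,v(\tau))\,d\tau,\qquad v\in\Phi .$$
It is convex, and it is compact because $\Phi$ is weak* compact. We call any nonempty compact convex subset of $\{G_1>0,\ G_2>0\}$ *admissible*. For an admissible set $C$ and $X\in C$, put
$$x=\frac{F_1}{G_1},\quad y=\frac{F_2}{G_2},\quad \rho=\frac{G_1}{G_2},\quad \kappa_j=\frac{\max_CG_j}{\min_CG_j},\quad\omega=\kappa_1+\kappa_2-2 .$$
We call $(x,y)$ the *value* of $X$. Bars and indices on $X$ carry over to $x,y,\rho$. A value is *efficient* if no other value is at least as large in both coordinates, and the *frontier* is the set of efficient values. Adding a multiple of $g_j$ to $f_j$ only translates the values, so no sign condition on the numerators is needed.

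With positive weights and $\mu=\hat\lambda_2/\hat\lambda_1$, the conditions (3.8)–(3.9) of [9] at a feasible $\hat v$ with value $(x,y)$ read
$$\nabla f_1-x\nabla g_1+\mu(\nabla f_2-y\nabla g_2)+\sum_i\hat u_i\nabla h_i=0,\quad \hat u\ge0,\quad \hat u^Th=0\quad\text{a.e.}$$
Under (A), they imply that $\hat v(\tau)$ maximizes $f_1-xg_1+\mu(f_2-yg_2)$ over $V(\tau)$. Integration gives (2.1) below, so all our upper bounds apply to these conditions.

**Definition 2.1.** We call $(X,\mu)\in C\times(0,\infty)$ a *KKT pair*, with *multiplier* $\mu$, if
$$\bar F_1-x\bar G_1+\mu(\bar F_2-y\bar G_2)\le0\qquad\text{for all }\bar X\in C.\tag{2.1}$$
The number of distinct values of KKT pairs with multiplier $\mu$ is denoted by $\mathcal N(\mu)$. The *total increase of the multiplier* is
$$B(C)=\sup\sum_{r=1}^{s}\log\frac{\bar\mu_r}{\mu_r},\tag{2.2}$$
where the supremum is over $s\ge0$ and KKT pairs $(X_r,\mu_r)$, $(\bar X_r,\bar\mu_r)$ with $x_1<\bar x_1\le x_2<\bar x_2\le\cdots$.

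Condition (2.1) is equivalent to $\bar\rho(\bar x-x)+\mu(\bar y-y)\le0$. It depends on $X$ only through its value, and it implies that this value is efficient. In particular, $x$ determines $y$ among KKT pairs.

Let $[y_-,y_+]$ be the range of $y$ on $C$. Let $x_+=\max_Cx$, and let $x_-$ be the largest $x$ among points with $y=y_+$. Every efficient value has $x\in[x_-,x_+]$. We also use the compact convex set
$$K=\{(F_2,G_1,F_1)/G_2:X\in C\}\subset\mathbb R^3,$$
with coordinates $(y,\rho,\pi)$, so that $x=\pi/\rho$.

The monotonicity of $\mu\rho$ in part (i) of the next lemma is the bicriteria form of the monotonicity used in [14].

**Lemma 2.2.** *Let $C$ be admissible.*

(i) *If $(X,\mu)$ and $(\bar X,\bar\mu)$ are KKT pairs with $x<\bar x$, then*
$$\frac{\bar\rho}{\mu}\le\frac{y-\bar y}{\bar x-x}\le\frac{\rho}{\bar\mu}.\tag{2.3}$$
*In particular, $\mu\rho\ge\bar\mu\bar\rho$.*

(ii) *Let $(X,\mu)$ and $(X_k,\mu_k)$ be KKT pairs. If $x_k$ increases strictly to $x$, then $\liminf\mu_k\ge\mu$. If $x_k$ decreases strictly to $x$, then $\limsup\mu_k\le\mu$.*

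(iii) *For each $x\in(x_-,x_+)$ there is a KKT pair with value $(x,\phi(x))$, where $\phi$ is strictly decreasing and locally Lipschitz. The multiplier is unique except for countably many $x$.*

(iv) *$\mathcal N(\mu)\ge1$ for every $\mu>0$.*

*Proof.* (i) Apply (2.1) for each pair to the other point.

(ii) In both cases $y_k\to y$ by (2.3). In the second case this uses that $\mu_k\rho_k$ is nondecreasing, so that $\mu_k$ stays away from zero. Along any subsequence with $X_k\to X^*$, the point $X^*$ has value $(x,y)$, so $(X^*,\mu)$ is a KKT pair. By (i), $\mu_k\rho_k\ge\mu\rho^*$ in the first case and $\mu_k\rho_k\le\mu\rho^*$ in the second. Since $\rho_k\to\rho^*$, the claim follows.

(iii) The function
$$U_x(\eta)=\max\{\pi-x\rho:(\eta,\rho,\pi)\in K\}$$
is concave and continuous on $[y_-,y_+]$. For a point with value $(x,y)$, condition (2.1) says that
$$U_x(y)=0\quad\text{and}\quad -\mu\text{ is a supergradient of }U_x\text{ at }y.\tag{2.4}$$
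For $x_-<x<x_+$ we have $\max U_x>0>U_x(y_+)$. Hence the largest zero $\phi(x)$ of $U_x$ is an interior point at which all supergradients are negative. A maximizer defining $U_x(\phi(x))$ gives a KKT pair.

By (i), the multipliers are bounded above and away from zero on compact subintervals, so (2.3) gives the properties of $\phi$. If the multiplier at a point $X$ is not unique, the products $\mu\rho$ fill a nondegenerate interval. By (i), these intervals have disjoint interiors for different $x$, so there are only countably many.

(iv) Apply Kakutani's fixed point theorem to the map that sends $X\in C$ to the set of maximizers $\bar X\in C$ of the left side of (2.1). That side vanishes at $\bar X=X$, so a fixed point gives a KKT pair. □

**Lemma 2.3.** *If admissible sets $C_k$ converge to an admissible set $C$ in the Hausdorff metric, then $B(C)\le\liminf B(C_k)$.*

*Proof.* In (2.2), move each $x_r$ slightly to the right and each $\bar x_r$ slightly to the left, to points of $(x_-,x_+)$ with unique multipliers. By Lemma 2.2(ii), this loses arbitrarily little. It therefore suffices to show that the multiplier $\mu$ at such a point $x$ is the limit of multipliers of $C_k$ at $x$.

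We have $x_+(C_k)\to x_+$ and $\limsup x_-(C_k)\le x_-$. Hence, for large $k$, the set $C_k$ has a KKT pair $(X_k,\mu_k)$ with $x_k=x$. Any limit point $(X,\lambda)$ of $(X_k,(1,\mu_k)/(1+\mu_k))$ satisfies
$$\lambda_1\bar\rho(\bar x-x)+\lambda_2(\bar y-y)\le0\qquad\text{on }C.$$
If $\lambda_2=0$, then $x=x_+$. If $\lambda_1=0$, then $y=y_+$ and so $x\le x_-$. Both cases are excluded, and uniqueness gives $\lambda_2/\lambda_1=\mu$. Thus $\mu_k\to\mu$. □

## 3 Necessary Conditions

We first estimate $B(C)$ for polytopes. Write $\operatorname{Var}^+(u;I)$ for the positive variation of a function $u$ on an interval $I$.

An admissible polytope $C$ is *in general position* if $K$ is three-dimensional and its vertices have distinct $y$-coordinates. Consider the facets of $K$ whose outer normal has a positive $\pi$-component. Their projections to the $(y,\rho)$-plane tile the projection of $K$ by convex polygons, which we call *tiles*. On the facet over a tile $Q$, the function $\pi-x_Q\rho$ depends only on $y$, for a unique number $x_Q$.

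Each tile lies between the graphs of a convex function $R_Q^-$ and a concave function $R_Q^+$ on an interval $I_Q$. These graphs, its *lower* and *upper chains*, have the same endpoints. The *defect* of $Q$ is
$$\delta(Q)=\operatorname{Var}^+(\log R_Q^-;I_Q)-\operatorname{Var}^+(\log R_Q^+;I_Q).$$

**Lemma 3.1.** *If $C$ is an admissible polytope in general position, then*
$$B(C)\le\log(\kappa_1\kappa_2)+\sum_Q\max\{\delta(Q),0\}.$$

*Proof.* *Step 1: the sweep.* Call the numbers $x_Q$ critical. For fixed $y=\eta$, the largest $\pi$ in $K$ is a concave function of $\rho$, whose slopes are the numbers $x_Q$ of the tiles crossed. For noncritical $x$, the maximum defining $U_x(\eta)$ is therefore attained at a single point. Its $\rho$-coordinate is
$$R_x(\eta)=R_{-\infty}(\eta)-\sum_{x_Q<x}\big(R_Q^+-R_Q^-\big)(\eta).$$
Here $R_{-\infty}$ is the concave upper boundary of the projection of $K$, and each summand is extended by zero outside $I_Q$.

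Thus the graph of $R_x$ is a path of sides of tiles, and it changes only at critical values. If two tiles have the same $x_Q$, their intervals $I_Q$ have disjoint interiors, since otherwise their facets would lie in one plane. When $x$ passes $x_Q$, the path changes on $I_Q$ from the upper chain of $Q$ to the lower chain.

Put $\phi(x)=y_+$ for $x\le x_-$, and define, for noncritical $x<x_+$,
$$\Psi(x)=\operatorname{Var}^+\big(\log R_x;[y_-,\phi(x)]\big)\ge0 .$$
Since $R_{-\infty}$ is concave, for all sufficiently negative $x$ we have
$$\Psi(x)\le\log\frac{\max_C\rho}{\min_C\rho}\le\log(\kappa_1\kappa_2).\tag{3.1}$$

*Step 2: increases of the multiplier are decreases of $\Psi$.* Let $E$ be the finite set of critical values and $x$-values of vertices of $K$. On a component of $(x_-,x_+)\setminus E$, the point $(\phi(x),R_x(\phi(x)))$ moves continuously and meets no vertex. Hence it stays inside one side of a tile.

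On the corresponding edge of $K$, write $\rho=r_0+r_1y$ and $\pi=p_0+p_1y$. By (2.4), $\mu=xr_1-p_1$. Since $\pi=x\rho$ at the KKT point,
$$\mu\rho=\pi r_1-p_1\rho=p_0r_1-p_1r_0$$
is constant on the component. The increase of $\log\mu$ there equals the decrease of $\log R_x(\phi(x))$. As $\phi$ decreases, this is exactly the decrease of $\Psi$.

By Lemma 2.2(ii), the points of $E$ contribute no increase of the multiplier. Since $\Psi\ge0$, it follows that $B(C)$ is at most the initial value of $\Psi$ plus the sum of its upward jumps.

*Step 3: the jumps.* Because $\phi$ is nonincreasing, upward jumps come only from changes of the path. In view of (3.1), it remains to show that, for $I_Q=[s,t]$ and $\eta\in I_Q$,
$$D(\eta):=\operatorname{Var}^+(\log R_Q^-;[s,\eta])-\operatorname{Var}^+(\log R_Q^+;[s,\eta])\le\max\{\delta(Q),0\}.$$
Let $\eta_1$ minimize $R_Q^-$, and let $\eta_2$ maximize $R_Q^+$. On $[s,\eta_1]$ we have $D\le0$. On $[\eta_2,t]$ the function $D$ is nondecreasing, so $D\le\delta(Q)$.

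If $\eta_1<\eta_2$, then on $[\eta_1,\eta_2]$ the function $D$ differs by a constant from $\log(R_Q^-/R_Q^+)$. A positive convex function divided by a positive concave function is quasiconvex. Hence $D$ attains its maximum over this interval at an endpoint, where the bound is already proved. □

The next lemma bounds the total defect of a Minkowski sum independently of the number of summands.

**Lemma 3.2.** *Let $C=P_1+\dots+P_N$ be admissible, where $N\ge3$ and $P_i=\operatorname{conv}\{p_{i1},\dots,p_{iq}\}$. Suppose that the coordinates of the points $p_{il}$ are algebraically independent over $\mathbb Q$. Then $C$ is in general position, and*
$$\sum_Q\max\{\delta(Q),0\}\le2\binom{q+1}{3}\omega+\binom q2^2\omega^2 .$$

*Proof.* Call the differences $p_{il}-p_{il'}$, $l<l'$, the *edge vectors* of $P_i$. By algebraic independence, any four formally independent integer combinations of the points $p_{il}$ are linearly independent in $\mathbb R^4$. Also, any two such combinations have linearly independent $(F_2,G_2)$-parts. These facts show that $C$ is in general position.

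A facet of $K$ is the image of a face $C\cap\ker\ell$, where $\ell$ is a nonzero linear functional with $\ell\le0$ on $C$. Suppose that $\ell$ is maximized over $P_i$ at $n_i$ of the points $p_{il}$. Then $\ker\ell$ contains a vertex of $C$ and $\sum_i(n_i-1)$ edge vectors, and these vectors are formally independent. Hence $\sum_i(n_i-1)\le2$, and equality holds because the facet is two-dimensional.

The face is therefore a translate of a triangle on three of the points of one $P_i$, or a parallelogram spanned by edge vectors of two different summands. It is mapped projectively onto the facet. The two spanning edge vectors confine the plane of the facet to a pencil, and a convex polytope has at most two facets with planes in a given pencil. Thus each triangle and each pair of edge vectors accounts for at most two tiles.

Put
$$\omega_i=\sum_{j=1}^2\frac{\max_{P_i}G_j-\min_{P_i}G_j}{\min_CG_j},\qquad\text{so that}\qquad\sum_i\omega_i=\omega .$$
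Along a translate in $C$ of a segment of $P_i$, the function $\log\rho$ changes by at most $\omega_i$. Since $R_Q^-$ is convex, a triangular tile from $P_i$ has $\delta(Q)\le\omega_i$. The triangles therefore contribute at most $2\binom q3\omega$.

Now let $Q$ come from edge vectors $\gamma$ of $P_i$ and $\gamma'$ of $P_k$, with $i\ne k$. For a side $e$, let $|e|$ be the absolute change of $\log\rho$ along $e$. The two chains have common endpoints, so
$$2\delta(Q)=\sum_{e\text{ lower}}|e|-\sum_{e\text{ upper}}|e|.\tag{3.2}$$
On $C$ we have $|\partial_\gamma\partial_{\gamma'}\log\rho|\le\omega_i\omega_k$. Hence two opposite sides that lie on different chains contribute at most $\omega_i\omega_k$ to (3.2).

If the two sides coming from $\gamma$ lie on the same chain, call $Q$ *exceptional for $\gamma$*. Those sides then contribute at most $2\omega_i$ to (3.2). We claim that at most two tiles are exceptional for a given edge vector $\gamma=(a,b,c,d)$.

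In a circuit of the parallelogram, the two sides are traversed in the directions $\gamma$ and $-\gamma$. If they lie on the same chain, $y$ moves the same way on both. Hence $\partial_\gamma y=(c-yd)/G_2$ has opposite signs on them. It follows that $d\ne0$ and that $\eta=c/d$ is interior to $I_Q$. The facet over $Q$ therefore meets the plane $y=\eta$ in a side of the polygon $K\cap\{y=\eta\}$, and different facets give different sides. Since $\ell(\gamma)=0$, the line of this side passes through the point $(c,b,a)/d$. A point lies on the lines of at most two sides of a convex polygon, which proves the claim.

Altogether,
$$\sum_Q\max\{\delta(Q),0\}\le2\binom q3\omega+2\binom q2\omega+2\binom q2^2\sum_{i<k}\omega_i\omega_k,$$
and the stated bound follows. □

We can now return to the continuous-time problem.

**Theorem 3.3.** *Under* (A),
$$B(C)\le\Gamma:=\log(\kappa_1\kappa_2)+2\binom{q+1}{3}\omega+\binom q2^2\omega^2 .$$
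*If $q=2$ and one denominator is constant on $\Phi$, then $B(C)\le\log(\kappa_1\kappa_2)$.*

*Proof.* By Cramer's rule, the vertices of each factor of $V(\tau)$ can be listed, with repetitions, by $q$ measurable functions. Hence the support function of $C$ has the form
$$\ell\mapsto\sum_b\int_\Delta\max_{1\le l\le q}\ell(p_{bl}(\tau))\,d\tau,\qquad p_{bl}\in L_1(\Delta;\mathbb R^4),$$
where $b$ runs over the blocks. Approximate the $p_{bl}$ in $L_1$ by simple functions, and then perturb the finitely many resulting points. This shows that $C$ is a Hausdorff limit of sums as in Lemma 3.2. The numbers $\kappa_j$ are continuous under this convergence, so Lemmas 3.1, 3.2 and 2.3 give the first assertion.

Exchanging the objectives reverses the order of the frontier and replaces $\mu$ by $1/\mu$, so it preserves $B(C)$. For the second assertion we may therefore assume that $G_2$ is constant. By the same approximation within a hyperplane $G_2=\text{const}$, we may also assume that $C$ is in general position and
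$$K=z+\sum_i[0,1]\,(c_i,b_i,a_i),\qquad c_i>0 .$$

Use the sweep of Lemma 3.1 with the potential $\Psi_0(x)=\operatorname{Var}^+(R_x;[y_-,\phi(x)])$. For a tile over $[s,t]$, the function
$$\eta\mapsto\operatorname{Var}^+(R_Q^-;[s,\eta])-\operatorname{Var}^+(R_Q^+;[s,\eta])$$
is convex and vanishes at $s$. It also vanishes at $t$, because $Q$ is centrally symmetric. So it is nonpositive, and $\Psi_0$ is nonincreasing.

The path $R_x$ traverses each generator once, in decreasing order of $(a_i-xb_i)/c_i$. Its total decrease is thus $\sum_i\max\{-b_i,0\}=R_x(y_-)-\rho_{\min}$, where $\rho_{\min}=\min_C\rho$. Consequently,
$$\rho_{\min}+\Psi_0(x)\le R_x(\phi(x))\le\kappa_1\rho_{\min}.$$
On a component where $\mu$ increases, the product $\mu\rho$ is constant, so
$$d\log\mu=-\frac{d\rho}{\rho}=-\frac{d\Psi_0}{\rho}\le-d\log(\rho_{\min}+\Psi_0).$$
Summing over these components gives $B(C)\le\log\kappa_1$. □

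For $\nu>0$, call $X\in C$ *stationary* for the weighted sum $x+\nu y$ if the derivative of this function at $X$ is nonpositive in every feasible direction. Every local maximizer of the weighted sum on $\Phi$ gives a stationary point. Let $\mathcal S(\nu)$ be the number of distinct values $(x,y)$ of stationary points.

**Theorem 3.4.** *Under* (A),
$$\int_0^\infty(\mathcal N(\mu)-1)\,\frac{d\mu}{\mu}\le2\Gamma .\tag{3.3}$$
*Moreover, for every compact interval $J$ of length $L>0$,*
$$\frac1L\int_J\mathcal S(e^t)\,dt\le3+\frac{4\Gamma+4\log(\kappa_1\kappa_2)}{L}.\tag{3.4}$$
*If $q=2$ and one denominator is constant on $\Phi$, then $\Gamma$ may be replaced by $\log(\kappa_1\kappa_2)$.*

*Proof.* Let $\mathcal K$ be a compact set of KKT pairs, and let $\psi$ be a continuous function on it. Partition the $x$-axis into half-open dyadic intervals $I$ of equal length, and let $\mathcal K_I$ consist of the pairs with $x\in I$. As the partition is refined, the number of $I$ with $t\in\psi(\mathcal K_I)$ increases to the number $n_\psi(t)$ of distinct values in $\mathcal K\cap\{\psi=t\}$. By monotone convergence,
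$$\int n_\psi(t)\,dt\le\sup\sum_I\operatorname{osc}_{\mathcal K_I}\psi,\tag{3.5}$$
where osc denotes the oscillation and the supremum is over these partitions.

Suppose that $\log\mu$ ranges on $\mathcal K$ in an interval of length $L'$. Choose two pairs from each nonempty $\mathcal K_I$. List all chosen pairs by increasing $x$, breaking ties by decreasing $\mu$. Along this list, the increases of $\log\mu$ sum to at most $B(C)$, so the decreases sum to at most $B(C)+L'$. Therefore
$$\sum_I\operatorname{osc}_{\mathcal K_I}\log\mu\le2B(C)+L'.\tag{3.6}$$

Take the pairs with $\log\mu\in J$ and $\psi=\log\mu$. Then (3.5) and (3.6) give $\int_J(\mathcal N(e^t)-1)\,dt\le2B(C)$. Since $\mathcal N\ge1$, we may let $J$ increase to $\mathbb R$, and Theorem 3.3 gives (3.3).

By the quotient rule, $X$ is stationary for $x+\nu y$ exactly when $(X,\nu\rho)$ is a KKT pair. Take
$$\psi=\log(\mu/\rho)=2\log\mu-\log(\mu\rho),$$
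and let $\mathcal K$ be the set of pairs with $\psi\in J$. Put $L_0=\log(\kappa_1\kappa_2)$. On $\mathcal K$, the functions $\log\mu$ and $\log(\mu\rho)$ range in intervals of lengths $L+L_0$ and $L+2L_0$. The second function is monotone in $x$ by Lemma 2.2(i), so its oscillations sum to at most $L+2L_0$. Hence
$$\int_J\mathcal S(e^t)\,dt\le2\big(2B(C)+L+L_0\big)+L+2L_0 .$$
Theorem 3.3 gives (3.4) and the last assertion. □

**Corollary 3.5.** *Under* (A), *on each compact subinterval of $(x_-,x_+)$ the derivative $\phi'$ agrees almost everywhere with a function of bounded variation. Thus $\phi$ is locally a difference of convex functions.*

*Proof.* Choose a KKT pair for each $x$ in the subinterval. The function $\log\mu$ is bounded and has finite positive variation, and $\log(\mu\rho)$ is bounded and monotone. Hence $\log\mu$ and $\log\rho$ have bounded variation. At their common points of continuity, (2.3) gives $\phi'=-\rho/\mu$. Finally, $\phi$ is locally Lipschitz, so it is the integral of $\phi'$. □

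The first example shows that the bound for one constant denominator is best possible in Theorem 3.3 and in (3.3).

**Example 3.6.** Let $T=1$, $0\le v\le1$, and
$$f_1=v,\quad g_1=\kappa_1-(\kappa_1-1)v,\quad f_2=1-v,\quad g_2=1+(\kappa_2-1)v,$$
where $\kappa_1,\kappa_2\ge1$ and $\kappa_1\kappa_2>1$. The set $C$ is a segment parametrized by $s=\int v$. For $0<s<1$, the multiplier is $\mu=\kappa_1G_2/(\kappa_2G_1)$, which increases from $1/\kappa_2$ to $\kappa_1$. The endpoint $s=0$ admits every $\mu\ge1/\kappa_2$, and $s=1$ admits every $\mu\le\kappa_1$. Thus $B(C)=\log(\kappa_1\kappa_2)$, we have $\mathcal N=3$ on $(1/\kappa_2,\kappa_1)$, and the integral in (3.3) equals $2\log(\kappa_1\kappa_2)$.

The next example shows that convexity of the constraints does not suffice. It uses the small second differences of the Weierstrass function, as in Zygmund [16].

**Example 3.7.** The function $W(t)=\sum_{k\ge0}2^{-k}\cos(2^kt)$ is nowhere differentiable [8]. Let $s,t\in[0,1]$ and $r=|t-s|>0$. Between $s$ and $t$, the mean of $W$ differs from $(W(s)+W(t))/2$ by at most $\sum_k\min\{2^{1-k},2^kr^2\}=O(r)$, and the oscillation of $W$ is $O(\sqrt r)$. By Taylor's formula, the mean $M(s,t)$ of $e^{2W}$ between $s$ and $t$ therefore satisfies
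$$|\log M(s,t)-W(s)-W(t)|\le c|t-s|\tag{3.7}$$
for some constant $c$.

Put $\rho(t)=e^{W(t)-ct}$, $\mu(t)=e^{-W(t)-ct}$ and $y(t)=-\int_0^te^{2W}$. Let $C$ be the convex hull of the points $X(t)=(t\rho(t),\rho(t),y(t),1)$, $t\in[0,1]$. It arises from the problem with $T=1$, $(f_1,g_1,f_2,g_2)=v$ and the convex constraint $v(\tau)\in C$. By (3.7),
$$\rho(t)(t-s)+\mu(s)(y(t)-y(s))=(t-s)\big(\rho(t)-\mu(s)M(s,t)\big)\le0 .$$
So every $(X(s),\mu(s))$ is a KKT pair.

The function $\log\mu$ is continuous and has infinite variation, so $B(C)=\infty$. By Banach's theorem [2], the variation of a continuous function is the integral of its number of preimages. Hence the integral in (3.3) is infinite. Approximating $C$ by polytopes and using Lemma 2.3, we also see that the bound in Theorem 3.3 must depend on $q$.

Finally, the efficient controls obey no such estimate on their variation, even for box constraints.

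**Example 3.8.** Tóth [11] constructed, for some $c>0$ and arbitrarily large even $N$, sets of $N$ points in general position in the plane with $H\ge Ne^{c\sqrt{\log N}}$ halving lines. By duality, there are lines $\ell_i(t)=\alpha_i-\beta_it$ and points $t_0<\dots<t_H$, none of them a crossing abscissa, such that the set $S_r$ of the $N/2$ highest lines at $t_r$ changes with every step in $r$. After rescaling $t$, we may assume that $|\beta_i|\le1/3$.

Divide $[0,1]$ into $N$ equal intervals. On the $i$-th interval, put
$$f_1=(1+\varepsilon\alpha_i)v-\tfrac12,\quad g_1=1+\beta_iv,\quad f_2=1-v,\quad g_2=1,\qquad0\le v\le1 .$$
Then $\kappa_1\le2$ and $\kappa_2=1$, so $B(C)\le\log2$.

For small $\varepsilon>0$, each $\varepsilon t_r$ lies in $(x_-,x_+)$. Any efficient control $v_r$ with $x=\varepsilon t_r$ minimizes $\int v$ subject to $\int(1+\varepsilon\ell_i(t_r))v\ge\frac12+\varepsilon t_r$. It fills the intervals in decreasing order of $\ell_i(t_r)$. As $\varepsilon\to0$, it therefore converges in $L_1$ to the indicator of the intervals indexed by $S_r$. For small $\varepsilon$ we obtain
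$$\sum_{r=1}^H\|v_r-v_{r-1}\|_1\ge H/N\ge e^{c\sqrt{\log N}},$$
which is unbounded in $N$.

## 4 Sufficient Conditions

We now show that Corollary 3.5 gives the exact regularity of the frontier. The constructions need only a scalar control and one nonconstant denominator.

**Lemma 4.1.** *Let $x,y,\rho$ be Lipschitz functions on $[0,1]$, with $x$ nondecreasing and $\rho$ positive and nonincreasing. Let $\mu$ be a positive function with $y'=-\rho x'/\mu$ a.e. Suppose that, for every $s\in[0,1]$, the function*
$$\sigma_s(\tau)=\rho'(\tau)\big(x(\tau)-x(s)\big)+\rho(\tau)x'(\tau)\Big(1-\frac{\mu(s)}{\mu(\tau)}\Big)$$
*is nonnegative a.e. on $[0,s]$ and nonpositive a.e. on $[s,1]$. Then the problem with $T=1$, $0\le v\le1$ and*
$$f_1=x(0)\rho(0)+(x\rho)'v,\quad g_1=\rho(0)+\rho'v,\quad f_2=y(0)+y'v,\quad g_2=1$$
*satisfies* (A) *with $q=2$. Its frontier is $\{(x(s),y(s)):0\le s\le1\}$, and $\mu(s)$ is a multiplier at $(x(s),y(s))$.*

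*Proof.* We have $G_1\ge\rho(1)>0$, so (A) holds. The indicator of $[0,s]$ has value $(x(s),y(s))$. The coefficient of $v$ in $f_1-x(s)g_1+\mu(s)(f_2-y(s)g_2)$ is $\sigma_s$. Hence this indicator satisfies (2.1), and its value is efficient.

Since $y'\le0$, we have $y_+=y(0)$, and so $x_-=x(0)$. The coefficient of $v$ in $f_1-x(1)g_1$ is $\rho x'+\rho'(x-x(1))\ge0$, and the integral of $f_1-x(1)g_1$ vanishes at $v\equiv1$. Thus $x_+=x(1)$, and there are no other efficient values. □

**Theorem 4.2.** *Let $\phi:[a,b]\to\mathbb R$ be decreasing and bi-Lipschitz, where $a<b$. Its graph is the frontier of a problem satisfying* (A) *if and only if $\phi'$ agrees almost everywhere with a function of bounded variation. In that case, the problem can be chosen with $n=1$, $0\le v\le1$ and $g_2=1$.*

*Proof.* Suppose that the graph is such a frontier. By (2.3) and the bi-Lipschitz property, the multipliers are bounded above and away from zero on all of $(a,b)$. The proof of Corollary 3.5 then applies to the whole interval.

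Conversely, write $\log|\phi'|=\alpha-\beta$ a.e., with $\alpha,\beta$ bounded and nondecreasing. Fill in the jumps of the graph of $e^{-\beta}$, and parametrize the resulting curve by monotone Lipschitz functions $(x(\tau),\rho(\tau))$, $\tau\in[0,1]$. Put $y=\phi\circ x$ and $\mu=e^{-\alpha\circ x}$.

The derivatives $x'$ and $y'$ vanish a.e. on the preimage under $x$ of any null set. The chain rule therefore gives $y'=-\rho x'/\mu$ a.e. Since $\rho$ and $\mu$ are nonincreasing, both terms of $\sigma_s$ have the sign required in Lemma 4.1. □

**Theorem 4.3.** *Let $\mu$ be a positive Lipschitz function on $[0,1]$, and let $c\ge\operatorname{Lip}(\mu)/\min\mu$. There is a problem satisfying* (A), *with $q=2$, $\kappa_1=e^c$ and $\kappa_2=1$, whose frontier lies over $[0,1]$ and has $\mu(x)$ as a multiplier at each $x$.*

*Proof.* Take $x(\tau)=\tau$, $\rho(\tau)=e^{-c\tau}$ and $y(\tau)=-\int_0^\tau\rho/\mu$. Then
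$$\sigma_s(\tau)=\rho(\tau)\Big(c(s-\tau)+\frac{\mu(\tau)-\mu(s)}{\mu(\tau)}\Big)$$
has the signs required in Lemma 4.1, and $\kappa_1=\rho(0)/\rho(1)=e^c$. □

**Example 4.4.** For a positive integer $k$, take $\mu(x)=2+\sin(2\pi kx)/(2\pi k)$ and $c=1$. Then $\kappa_1=e$ for every $k$, while $\mathcal N\ge2k$ on an interval around $2$. Hence (3.3) cannot be replaced by an almost everywhere bound on $\mathcal N$ in terms of $\kappa_1,\kappa_2$ and $q$.

## 5 Conclusion

For two linear fractional objectives with bounded pointwise polyhedral constraints, the multiplier need not be monotone along the frontier, but the total increase of its logarithm is bounded independently of how the data vary in time. This controls the average number of efficient values per weight and leads to a characterization of the bi-Lipschitz frontiers.

We have not determined the best bound when both denominators vary. For box constraints, the largest possible $B(C)$ lies between $\log(\kappa_1\kappa_2)$ and $\log(\kappa_1\kappa_2)+2\omega+\omega^2$. The argument does not cover constraints that contain integrals of the control. It also leaves open whether an analogue of (3.3) holds, on compact sets of positive weights, for three or more objectives.
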